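\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Limits of Population Flow in Suppressing an SEIR Epidemic: Symmetry, Budgets, and Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far population flow alone can lower the reproduction number of the networked SEIR model of Butler et al. We work in continuous time, with local infection rates, a common latency rate $\sigma$, a common healing rate $\delta$, and infected individuals who travel at a common fraction $\kappa\in(0,1]$ of the average rate. No policy that uniformly restricts a symmetric network goes below the population average of the local reproduction numbers, but one-way flows can. Under a budget on departure rates, we bound the reproduction number from below by the root of one scalar equation. The bound holds for constant balanced flows and, if $\kappa=1$, for time-varying ones. It is sharp when sub-populations may be split into small districts, and a constant flow on a directed ring approaches it. If $\kappa<1$ and there is no budget, periodic flows on such districts approach the infimum over all balanced flows. They beat every constant flow unless $\kappa\sigma=\delta$ or all infection rates are equal.
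\end{abstract}

\section{Introduction}

Travel carries a disease to new places, but it also carries infected people out of the places where they transmit most. Whether an epidemic can be prevented by acting on travel alone depends on the balance of these effects. Butler et al.~\cite{butler} introduced a networked susceptible-exposed-infected-removed (SEIR) model in which to study such control. Their flows are balanced but need not be symmetric, they may change over time, and infection may change the probability of traveling. They study convergence to healthy states with a common susceptible proportion $\alpha\in[0,1]$, and they propose a controller that multiplies all flows by one factor $\theta$. Their simulations on a symmetric network suggest that this controller prevents few infections by itself. We ask what the best possible flow control can achieve in their model.

With a single infected class, the answer for constant flows is known. Gao and Dong~\cite[Thm.~3.3]{gao} show that no irreducible movement, symmetric or not, brings the reproduction number below its well-mixed value; see~\cite{mcvinish} for related optimization of migration. With an exposed class, monotonicity in the dispersal rate can fail~\cite{song}. Mass\'e et al.~\cite{masse} lower the SEIR reproduction number numerically by redirecting flows at fixed departure rates, and leave open the theoretical extent of the reduction. The successor~\cite{butler2} of~\cite{butler} announces that perturbing the flows cannot change the local stability of the healthy state, whereas Section~\ref{sec:example} shows that rescaling them can. We know of no earlier sharp lower bound when exposed and infected individuals share one directed or time-varying network.

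Several of our tools are classical. The logarithmic functionals follow Friedland and Karlin~\cite{fk} and Clairambault, Gaubert, and Perthame~\cite{cgp}. Lemma~\ref{lem:product} is an inequality of Mulholland--Smith type~\cite{ms}, proved by the usual entropy method. The ring uses the principle that growth rates average in a slowly changing environment, as in~\cite{katriel}.

\subsection{Contributions}
Let $\pi_i$ be the population share of sub-population $i$ and $\R_i$ its reproduction number in isolation. Under Assumptions~\ref{as:flow}--\ref{as:rates} (balanced flows and common $\sigma,\delta,\kappa$), we prove the following for the continuous-time model.
\begin{enumerate}
\item On a symmetric network, every choice of $\theta(t)$ leaves the reproduction number at least $\bar\R=\sum_i\pi_i\R_i$ (Theorem~\ref{thm:sym}).
\item Given a budget on departure rates, we find the exact infimum of the reproduction number over constant flows, when sub-populations may be split into districts. If $\kappa=1$, time-varying flows do no better (Theorem~\ref{thm:budget}).
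\item If $\kappa<1$, scheduling can help. With districts and no budget, the infimum is $(\sum_i\pi_i\sqrt{\R_i})^2$. This is strictly below the infimum for constant flows unless $\kappa\sigma=\delta$ or all $\R_i$ agree (Theorem~\ref{thm:sched}).
\item Each lower bound gives an upper bound on the consensus value $\alpha$ of the nonlinear model, provided the infection reaches every sub-population (Proposition~\ref{prop:nonlinear}).
\end{enumerate}
Section~\ref{sec:model} states the model, Section~\ref{sec:analysis} develops the tools, and Section~\ref{sec:control} proves the three theorems. Section~\ref{sec:example} gives an example and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $\one$ for the all-ones vector. Products, logarithms, and inequalities of vectors are entrywise, and $z\gg0$ means that all entries are positive. We set $\langle y,z\rangle=\sum_i\pi_iy_iz_i$. The fractional part of $b$ is $\{b\}$.

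\section{SEIR Model with Balanced Flows}\label{sec:model}

Sub-population $i\in[n]$ has size $N_i>0$ and share $\pi_i=N_i/N$, where $N=\sum_iN_i$. The flow from $j$ to $i$ is $F_{ij}(t)\ge0$, with $F_{ii}=0$.

\begin{assumption}\label{as:flow}
The flow $F$ is bounded and measurable in $t$, and $\sum_jF_{ij}(t)=\sum_jF_{ji}(t)$ for all $i$ and $t$.
\end{assumption}

The departure rates and the transport operator are
\[
\gamma_i(t)=\frac1{N_i}\sum_jF_{ji}(t),\qquad (Lz)_i=\frac1{N_i}\sum_jF_{ij}(t)(z_j-z_i).
\]

\begin{assumption}\label{as:rates}
The infection rates $\beta_i>0$ are constant in time. The rates $\sigma,\delta>0$ are constant and common to all sub-populations. Infected individuals leave $i$ at rate $p_i^x=\kappa\gamma_i$, for one constant $\kappa\in(0,1]$.
\end{assumption}

Both assumptions hold throughout. The second is narrower than the setting of~\cite{butler}, but it is preserved by the controller proposed there, which multiplies both $p_i^x$ and $\gamma_i$ by $\theta$. With $c_i=(1-\kappa x_i)/(1-x_i)\ge1$, the continuous-time model of~\cite{butler} reads
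\begin{equation}\label{eq:model}
\begin{aligned}
\dot s&=-\beta xs+L(cs), &\dot e&=\beta xs-\sigma e+L(ce),\\
\dot x&=\sigma e-\delta x+\kappa Lx,\qquad &\dot r&=\delta x+L(cr),
\end{aligned}
\end{equation}
where the states are nonnegative, $s+e+x+r=\one$, and $x_i<1$. Near the healthy state with $s=\alpha\one$, the infected classes follow
\begin{equation}\label{eq:lin}
\dot e=\alpha\beta x-\sigma e+Le,\qquad \dot x=\sigma e-\delta x+\kappa Lx .
\end{equation}
We consider \eqref{eq:lin} for all $\alpha>0$. Its off-diagonal coefficients are nonnegative, so it obeys the comparison principle.

\begin{definition}
Let $Z_\alpha(t)=\pi^\top(e(t)+x(t))$ for the solution of \eqref{eq:lin} with $e(0)=x(0)=\one$. The growth rate and the reproduction number of $F$ are
\[
\Lambda(\alpha)=\limsup_{t\to\infty}\frac{\log Z_\alpha(t)}t,\qquad
\R(F)=\frac1{\sup\{\alpha>0:\Lambda(\alpha)\le0\}}.
\]
\end{definition}

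By comparison, $\Lambda$ is nondecreasing, and any initial state $\gg0$ at any initial time gives the same $\Lambda$. Put $\R_i=\beta_i/\delta$. Comparison with spatially constant solutions gives $\Lambda(\alpha)<0$ if $\alpha\max_i\R_i<1$, and $\Lambda(\alpha)>0$ if $\alpha\min_i\R_i>1$. For constant $F$, the definition agrees with the next-generation formula~\cite{vdw}:
\begin{equation}\label{eq:ngm}
\R(F)=\rho\big(\mathrm{diag}(\R_i)\,d(dI-L)^{-1}\sigma(\sigma I-L)^{-1}\big),\qquad d=\delta/\kappa,
\end{equation}
where $\rho$ is the spectral radius. If a constant flow $F$ is strongly connected, then both normalized resolvents for $\theta F$ tend to $\one\pi^\top$ as $\theta\to\infty$. Hence
\begin{equation}\label{eq:fast}
\lim_{\theta\to\infty}\R(\theta F)=\bar\R:=\sum_i\pi_i\R_i .
\end{equation}

\begin{definition}
A \emph{subdivision} splits each sub-population $i$ into finitely many districts of total size $N_i$. Each district is a node of the new network and has infection rate $\beta_i$.
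\end{definition}

Our lower bounds hold on every network, and their values are unchanged by subdivision. We use subdivisions only to prove sharpness.

\begin{remark}
For constant $F$ and a small step $h$, the Euler scheme of~\cite{butler} turns \eqref{eq:lin} into a nonnegative matrix with spectral radius $1+h\Lambda(\alpha)$. Our results on constant flows therefore give the thresholds of the discrete-time model too. Our results on time-varying flows are proved in continuous time only. The condition $\gamma_i\le1$ of~\cite{butler} can be met by a change of time unit, which does not affect $\R(F)$.
\end{remark}

\section{Model Analysis}\label{sec:analysis}

We first relate $\R(F)$ to the nonlinear model. A feedback law produces some flow $F(t)$ along each trajectory, so part (i) below also applies in closed loop.

\begin{proposition}\label{prop:nonlinear}
Consider the model in \eqref{eq:model}.
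\begin{enumerate}
\item[(i)] If a solution has $e,x\gg0$ at some time and $(s,e,x)\to(\alpha\one,0,0)$, then $\alpha\le1/\R(F)$.
\item[(ii)] If $F$ is constant or periodic and $\R(F)<1$, then the total proportion of new infections is $O(\|(e(0),x(0))\|)$ as $(e(0),x(0))\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Otherwise there is $\alpha'<\alpha$ with $\varepsilon:=\Lambda(\alpha')/2>0$. Since $c\ge\one$, we have $L(ce)\ge Le-\gamma(c-\one)e$. As $c\to\one$ and $\gamma$ is bounded, for large $t$
\[
\dot e\ge\alpha'\beta x-(\sigma+\varepsilon)e+Le .
\]
Thus $\exp(\varepsilon t)(e,x)$ is eventually a positive supersolution of \eqref{eq:lin} with parameter $\alpha'$, and its growth rate is at least $2\varepsilon$. This contradicts the boundedness of $(e,x)$.

(ii) The function $Z_\alpha(t)$ is a power series in $\alpha$ with nonnegative coefficients (see Lemma~\ref{lem:path}), so $\Lambda$ is convex in $\log\alpha$. It is negative for small $\alpha$ and nonpositive at some $\alpha>1$, so $\Lambda(1)<0$. By periodicity, \eqref{eq:lin} with $\alpha=1$ is uniformly exponentially stable. Since $s\le\one$, the right-hand sides for $(e,x)$ in \eqref{eq:model} exceed those of this linear system by at most $O(\|(e,x)\|^2)$ near zero. The linear propagator is nonnegative, so variation of constants and Gr\"onwall's inequality give $\|(e,x)(t)\|\le C\exp(-t/C)\|(e,x)(0)\|$ for some $C$ and all small initial states. Integrating $\pi^\top(\beta xs)$ over time proves the claim.
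\end{proof}

Next, we write $Z_\alpha$ as an integral over chains of transmission. A \emph{history} is a function $\zeta:[0,T]\to\{\mathsf E,\mathsf I\}$ with finitely many switches. Its switches from $\mathsf I$ to $\mathsf E$ are \emph{transmissions}, at times $t_1<\dots<t_m$. For each initial value and number of switches, let the measure $\nu_T$ have density $\sigma^k\exp(-\sigma T_{\mathsf E}-\delta T_{\mathsf I})$ with respect to the ordered switching times. Here $k$ counts the switches from $\mathsf E$ to $\mathsf I$, and $T_{\mathsf E},T_{\mathsf I}$ are the times spent in the two states.

Given $\zeta$, let $X$ be the Markov chain with $X_0\sim\pi$ that jumps from $j$ to $i$ at rate $F_{ij}(t)/N_j$ when $\zeta(t)=\mathsf E$, and at $\kappa$ times that rate when $\zeta(t)=\mathsf I$.

\begin{lemma}\label{lem:path}
For all $\alpha,T>0$,
\[
Z_\alpha(T)=\int\mathbb E\Big[\prod_{l=1}^m\alpha\beta_{X_{t_l}}\Big]\,d\nu_T(\zeta),
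\]
and $(\alpha\max_i\beta_i)^m$ is $\nu_T$-integrable.
\end{lemma}

\begin{proof}
In the variables $\pi_ie_i$ and $\pi_ix_i$, the transport terms of \eqref{eq:lin} are the forward equations of $X$. Expand the solution in the coupling terms $\alpha\beta x$ and $\sigma e$ by iterated variation of constants. The term of order $j$ is the integral over histories with $j$ switches. It is at most $2(CT)^j/j!$ with $C=\max(\sigma,\alpha\max_i\beta_i)$, even if every $\beta_i$ is replaced by the maximum.
\end{proof}

The next lemma is the only place where symmetry is used. The gaps between the sampling times need not be equal.

\begin{lemma}\label{lem:product}
Let $Y$ be a stationary, reversible, continuous-time Markov chain on $[n]$ with law $\pi$, and let $\bar\beta=\pi^\top\beta$. For all $u_1\le\dots\le u_m$, we have $\mathbb E\prod_{l=1}^m\beta_{Y_{u_l}}\ge\bar\beta^{\,m}$.
\end{lemma}

\begin{proof}
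The transition matrix over any time interval is $P=S^2$, where $S$ is stochastic and self-adjoint for $\langle\cdot,\cdot\rangle$. Let $z\gg0$ and $g=S\beta$. Jensen's inequality, first with weights $S_{ij}$ and then with weights $S_{ij}\beta_j/g_i$, gives
\[
\langle\beta,\log P(\beta z)\rangle\ge\langle g,\log S(\beta z)\rangle
\ge\langle g,\log g\rangle+\langle\one,S(\beta\log z)\rangle .
\]
Since $\langle\one,g\rangle=\bar\beta$ and $t\log t$ is convex, it follows that
\begin{equation}\label{eq:entropy}
\langle\beta,\log P(\beta z)\rangle\ge\bar\beta\log\bar\beta+\langle\beta,\log z\rangle .
\end{equation}
Let $P_l$ be the transition matrix over $[u_l,u_{l+1}]$, and set $z^{(m)}=\one$ and $z^{(l)}=P_l(\beta z^{(l+1)})$. By \eqref{eq:entropy}, $\langle\beta,\log z^{(1)}\rangle\ge(m-1)\bar\beta\log\bar\beta$. The expectation equals $\langle\beta,z^{(1)}\rangle\ge\bar\beta\exp(\langle\beta,\log z^{(1)}\rangle/\bar\beta)\ge\bar\beta^{\,m}$.
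\end{proof}

Without symmetry, balance still gives the following.

\begin{lemma}\label{lem:balance}
For all $z,\mu\gg0$ and all $t$,
\[
\sum_i\pi_i\mu_i\frac{(Lz)_i}{z_i}\ge\sum_i\pi_i\gamma_i(t)\,(1-\mu_i+\log\mu_i).
\]
\end{lemma}

\begin{proof}
The left side is $N^{-1}\sum_{i,j}F_{ij}(\mu_iz_j/z_i-\mu_i)$. Apply $\mu_iz_j/z_i\ge1+\log\mu_i+\log z_j-\log z_i$. By Assumption~\ref{as:flow}, the terms in $\log z$ cancel and $N^{-1}\sum_jF_{ij}=\pi_i\gamma_i$.
\end{proof}

\section{Flow Control}\label{sec:control}

\subsection{Uniform Restriction of a Symmetric Network}

We begin with controllers of the form used in~\cite{butler}, which include both prevalence feedback and on-off bans.

\begin{theorem}\label{thm:sym}
Under Assumptions~\ref{as:flow}--\ref{as:rates}, let $F(t)=\theta(t)F^0$, where $F^0$ is symmetric and $\theta(t)\ge0$. Then $\R(F)\ge\bar\R$.
\end{theorem}

\begin{proof}
Fix a history $\zeta$. The chain $X$ is a deterministic time change of the stationary chain with jump rates $F^0_{ij}/N_j$, run at speed $\theta(t)$ or $\kappa\theta(t)$. That chain is reversible because $F^0$ is symmetric. Lemmas~\ref{lem:path} and~\ref{lem:product} give $Z_\alpha(T)\ge\int(\alpha\bar\beta)^m\,d\nu_T$. The right side is $Z_\alpha(T)$ for a single population with infection rate $\bar\beta$, which grows exponentially when $\alpha\bar\R>1$.
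\end{proof}

By \eqref{eq:fast}, the bound is approached on every connected symmetric network as the volume of travel grows.

\subsection{Directed Flows Under a Budget}

Given $\bar\gamma\gg0$, we say that $F$ \emph{meets the budget} $\bar\gamma$ if
\[
\limsup_{T\to\infty}\frac1T\int_0^T\gamma_i(t)\,dt\le\bar\gamma_i\qquad\text{for all } i.
\]
In a subdivision, each district of $i$ has the budget $\bar\gamma_i$. Recall that $d=\delta/\kappa$, and define
\begin{align}
\lambda(w)&=\sqrt{\tfrac14(\sigma-d)^2+\sigma dw}-\tfrac12(\sigma+d),\label{eq:lambda}\\
\Psi(\alpha)&=\sum_i\pi_i\bar\gamma_i\log\Big(1-\frac{\lambda(\alpha\R_i)}{\bar\gamma_i}\Big).\label{eq:psi}
\end{align}
On the interval of $\alpha\ge0$ where it is defined, $\Psi$ decreases continuously and strictly from $\Psi(0)>0$ to $-\infty$. Let $\R^*(\bar\gamma)$ be the reciprocal of its unique zero.

\begin{theorem}\label{thm:budget}
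Let Assumptions~\ref{as:flow}--\ref{as:rates} hold and let $\bar\gamma\gg0$.
\begin{enumerate}
\item[(i)] If $F$ meets the budget, and either $F$ is constant or $\kappa=1$, then $\R(F)\ge\R^*(\bar\gamma)$.
\item[(ii)] For every $\varepsilon>0$, there is a constant flow $F$ around a directed ring of districts that meets the budget and has $\R(F)\le\R^*(\bar\gamma)+\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
For constant flows, \eqref{eq:ngm} and \eqref{eq:psi} are unchanged when $(\beta,\delta,\kappa)$ is replaced by $(\beta/\kappa,\delta/\kappa,1)$. We may therefore assume $\kappa=1$ in both parts. Then $\lambda_i:=\lambda(\alpha\R_i)$ is the Perron eigenvalue of
\[
A_i=\begin{bmatrix}-\sigma&\alpha\beta_i\\ \sigma&-\delta\end{bmatrix}.
\]

(i) It suffices to show that $\Lambda(\alpha)>0$ whenever $\Psi(\alpha)$ is defined and negative. Put $\sigma_\pm=(\sigma\pm\delta)/2$ and $\omega_i=(\sigma_-^2+\sigma\alpha\beta_i)^{1/2}$, so that $\lambda_i=\omega_i-\sigma_+$. With $y=\sigma e+\sigma_-x$, system \eqref{eq:lin} becomes
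\begin{equation}\label{eq:xy}
\dot x=y-\sigma_+x+Lx,\qquad\dot y=\omega^2x-\sigma_+y+Ly .
\end{equation}
This step uses that $e$ and $x$ have the same transport operator. Choose $e(0),x(0)\gg0$ with $y(0)\gg0$. Then $x$ and $y$ stay positive by \eqref{eq:xy}. Define
\[
\mu_i=\frac{\bar\gamma_i}{\bar\gamma_i-\lambda_i}>0,\qquad H=\frac12\sum_i\pi_i\mu_i\log(x_iy_i).
\]
We have $\frac12(y_i/x_i+\omega_i^2x_i/y_i)\ge\omega_i$. Applying Lemma~\ref{lem:balance} to $x$ and to $y$ therefore gives
\[
\dot H\ge\sum_i\pi_i\big[\mu_i\lambda_i+\gamma_i(t)(1-\mu_i+\log\mu_i)\big].
\]
The factor $1-\mu_i+\log\mu_i$ is nonpositive, so in the long-run average we may replace $\gamma_i(t)$ by $\bar\gamma_i$. Since $\mu_i\lambda_i+\bar\gamma_i(1-\mu_i)=0$, we obtain
\[
\liminf_{T\to\infty}\frac{H(T)}T\ge\sum_i\pi_i\bar\gamma_i\log\mu_i=-\Psi(\alpha)>0 .
\]
Finally, $H\le(\pi^\top\mu)\log\pi^\top(e+x)+O(1)$, so $\Lambda(\alpha)>0$.

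(ii) Fix $\alpha>0$ with $\Psi(\alpha)>0$. It suffices to build a ring within the budget with $\Lambda(\alpha)\le0$. For small $f>0$, split sub-population $i$ into $n_i=\lfloor\pi_i\bar\gamma_i/f\rfloor$ equal districts. Place the districts of $1$, then those of $2$, and so on, around a ring, and send the flow $fN$ along each edge. This flow is balanced. The districts of $i$ have departure rate $\gamma_i'=fn_i/\pi_i\le\bar\gamma_i$, and $\gamma_i'\to\bar\gamma_i$ as $f\to0$. For small $f$, the numbers $\mu_i'=\gamma_i'/(\gamma_i'-\lambda_i)$ are thus positive, and
\[
\sum_in_i\log\mu_i'=\frac{-\Psi(\alpha)+o(1)}f\longrightarrow-\infty .
\]
Let $v_i\gg0$ be a Perron vector of $A_i$. Choose $C_i$ with $v_i\le C_iv_{i+1}$, where $v_{n+1}=v_1$. These constants do not depend on $f$, so for small $f$
\begin{equation}\label{eq:close}
\prod_{i=1}^nC_i(\mu_i')^{n_i}\le1 .
\end{equation}
Set $a_1=1$ and $a_{i+1}=C_i(\mu_i')^{n_i}a_i$. Give the $j$th district of $i$ the state $z_{i,j}=a_i(\mu_i')^jv_i$. If $z^-$ is the state of the preceding district, the right side of \eqref{eq:lin} at this district is
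\[
A_iz_{i,j}+\gamma_i'(z^--z_{i,j})=\gamma_i'\big(z^--a_i(\mu_i')^{j-1}v_i\big).
\]
This vanishes for $j\ge2$. For $j=1$ it is nonpositive, by the choice of $a_i$ if $i\ge2$ and by \eqref{eq:close} if $i=1$. Hence \eqref{eq:lin} has a constant positive supersolution, and $\Lambda(\alpha)\le0$.
\end{proof}

To remove the budget, define $\R^\infty$ and $\R_{1/2}$ by
\[
\sum_i\pi_i\lambda(\R_i/\R^\infty)=0,\qquad \R_{1/2}=\Big(\sum_i\pi_i\sqrt{\R_i}\Big)^2 .
\]
We have $\gamma\log(1-\lambda/\gamma)\le-\lambda$, with equality in the limit $\gamma\to\infty$. Hence $\R^*(\bar\gamma)\ge\R^\infty$, and $\R^*(\bar\gamma)\to\R^\infty$ as $\min_i\bar\gamma_i\to\infty$. Every bounded flow meets some budget. By Theorem~\ref{thm:budget}, $\R^\infty$ is therefore the infimum over subdivisions and constant flows, and also over time-varying flows if $\kappa=1$.

\begin{proposition}\label{prop:order}
If the $\R_i$ are not all equal, then $\R_{1/2}\le\R^\infty<\bar\R$, with equality on the left exactly when $\kappa\sigma=\delta$.
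\end{proposition}

\begin{proof}
The function $\lambda$ is increasing and strictly concave, with $\lambda(1)=0$. Hence $\sum_i\pi_i\lambda(\R_i/\bar\R)<0$, which gives $\R^\infty<\bar\R$. By \eqref{eq:lambda}, $w\mapsto\lambda(w^2)$ is strictly convex on $w>0$ if $\sigma\ne d$, and affine if $\sigma=d$. Hence $\sum_i\pi_i\lambda(\R_i/\R_{1/2})\ge0$, with equality exactly when $\sigma=d$.
\end{proof}

The gain over symmetric networks can be arbitrarily large. For instance, if $\kappa\sigma=\delta$, $n=2$, and $\R_2\to0$, then $\R^\infty/\bar\R\to\pi_1$.

\subsection{Scheduling When Infection Changes Travel}

We now show that Theorem~\ref{thm:budget}(i) does not extend to time-varying flows with $\kappa<1$, however close $\kappa$ is to one. The lower bound below is elementary. The main point is that one flow, shared by exposed and infected individuals, can approach it.

\begin{theorem}\label{thm:sched}
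Under Assumptions~\ref{as:flow}--\ref{as:rates}, every flow satisfies $\R(F)\ge\R_{1/2}$. If $\kappa<1$, then for every $\varepsilon>0$ there is a periodic flow on a subdivision with $\R(F)\le\R_{1/2}+\varepsilon$.
\end{theorem}

\begin{proof}
Let $H=\sum_i\pi_i(\sigma^{-1}\log e_i+\delta^{-1}\log x_i)$ along \eqref{eq:lin}. Lemma~\ref{lem:balance} with $\mu=\one$ gives
\[
\dot H\ge\sum_i\pi_i\Big(\frac{\alpha\beta_ix_i}{\sigma e_i}+\frac{\sigma e_i}{\delta x_i}-2\Big)\ge2\Big(\sqrt{\alpha\R_{1/2}}-1\Big).
\]
Thus $\Lambda(\alpha)>0$ when $\alpha\R_{1/2}>1$, which proves the lower bound.

Now let $\kappa<1$ and fix $\alpha<1/\R_{1/2}$. We build a periodic flow with $\Lambda(\alpha)\le0$ in five steps. The idea is to make infected individuals drift at $q:=\delta/\sigma$ times the speed of exposed ones, instead of $\kappa$ times.

\emph{1) Districts and moves.} Identify the population with the torus of points $(a,b)\in(\mathbb R/\mathbb Z)^2$. Sub-population $i$ is the strip in which $a$ lies in an arc of length $\pi_i$. Write $\beta(a)=\beta_i$ and $\R(a)=\R_i$ on that arc. Cut each strip into $M\times M$ equal rectangles. These are the districts, and their population shares are their areas.

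A \emph{move} lasts a time $\ell=1/M$. In a vertical move by $\pm1$, each district sends travelers to the one above or below it at per-capita rate $M/\ell$. In a horizontal move with bounded profile $\phi$, a district of width $w$ in the row with midpoint $b$ sends travelers in the direction of the sign of $\phi(b)$, at per-capita rate $|\phi(b)|/(\ell w)$. Each move is balanced, since its flow is constant along each column or row.

As $M\to\infty$, the displacement of $X$ during a move in state $\mathsf E$ converges in probability to $\pm1$ vertically, or to $\phi(b)$ horizontally if $\phi$ is continuous at $b$. Indeed, in units of $\ell$, the time to cover a fixed distance at a fixed nonzero speed is a sum of independent exponential variables. Its mean tends to distance over speed, and its variance is $O(1/M)$. In state $\mathsf I$ the displacements are multiplied by $\kappa$.

\emph{2) Bursts.} Let $D(b)=\{b+\kappa\}-\{b\}$. This function takes only the values $\kappa$ and $\kappa-1$, both nonzero because $0<\kappa<1$. For $\eta,\Delta>0$, put $\phi(b)=\eta\Delta(q/\kappa-1)\{b\}$. A \emph{burst} consists of four consecutive moves: vertical by $+1$, horizontal with profile $\phi$, vertical by $-1$, and horizontal with profile $\eta\Delta D-\phi$.

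In the limit $M\to\infty$, for almost every $b$, a burst returns the chain to row $b$. In state $\mathsf E$ the vertical moves are full turns, so the horizontal displacement is $\eta\Delta D(b)$. In state $\mathsf I$ the second move takes place in row $b+\kappa$, so the displacement is
\[
\kappa\phi(b+\kappa)+\kappa\big(\eta\Delta D(b)-\phi(b)\big)=q\,\eta\Delta D(b).
\]

\emph{3) The limit on a finite horizon.} Fix $T>0$ and an integer $K$, and let $\Delta=T/K$. Start a burst at each of the times $0,\Delta,\dots,(K-1)\Delta$, and allow no other travel. For almost every history, no switch falls inside a burst once $M$ is large. Let $M\to\infty$ and then $K\to\infty$. By Step 2 and convergence of Riemann sums, the horizontal position at a transmission time $t$ converges in probability to $a+\eta D(b)u(t)$. Here the starting point $(a,b)$ is uniform on the torus, and $u(t)$ is the time spent in $\mathsf E$ up to $t$ plus $q$ times the time spent in $\mathsf I$. Almost surely this position is a continuity point of $\beta$. By Lemma~\ref{lem:path} and dominated convergence,
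\[
\lim_{K\to\infty}\lim_{M\to\infty}Z_\alpha(T)=J(T):=\iint\!\!\int\prod_{l=1}^m\alpha\beta\big(a+\eta D(b)u(t_l)\big)\,d\nu_T\,da\,db .
\]

\emph{4) Decay of $J$.} In $\int_0^\infty J(T)\,dT$, the lengths of the successive stays in $\mathsf E$ and $\mathsf I$ range freely over $(0,\infty)$. Measure these lengths by the clock $u$. The factor $\exp(-\sigma T_{\mathsf E}-\delta T_{\mathsf I})$ becomes $\exp(-\sigma u)$. A completed stay in $\mathsf E$ contributes $\sigma\,du$, and a completed stay in $\mathsf I$ contributes $\alpha\beta\,du/q=\sigma\alpha\R\,du$. The last stay contributes $du$ or $du/q$. Apart from this last factor, these are the terms of the expansion in Lemma~\ref{lem:path} for the planar system
\[
\frac{dp}{du}=\sigma\begin{bmatrix}-1&\alpha\R(a+\eta D(b)u)\\1&-1\end{bmatrix}p,\qquad p(0)=\one .
\]
Therefore
\[
\int_0^\infty J(T)\,dT\le\max(1,1/q)\iint\!\!\int_0^\infty\one^\top p(u)\,du\,da\,db .
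\]
On strip $i$, the coefficient matrix has Perron eigenvalue $\sigma(\sqrt{\alpha\R_i}-1)$ and Perron vector $v_i=(\sqrt{\alpha\R_i},1)^\top$. Crossing the strip takes $\pi_i/(\eta|D(b)|)$ on the clock $u$. Choose $C$ with $v_i\le Cv_j$ for all $i,j$. By comparison, if $p\le v_i$ on entering strip $i$, then one full turn later
\[
p\le C^n\exp\Big(\frac{\sigma(\sqrt{\alpha\R_{1/2}}-1)}{\eta|D(b)|}\Big)v_i .
\]
Fix $\eta$ so small that this factor is below $1/2$ for both values of $D$. Then $p$ decays exponentially, uniformly in $(a,b)$, so $J$ is integrable. Choose $T$ with $J(T)<1/2$, and then $K$ and $M$ with $Z_\alpha(T)<1/2$.

\emph{5) Closing the period.} After time $T$, apply for a time $\tau$ the flow $F_{ij}=N_iN_j/(N\tau^2)$ between all distinct districts. Its transport operator is $Lz=\tau^{-2}((\pi^\top z)\one-z)$. Transport does not increase the maximum norm, so the other terms of \eqref{eq:lin} change the state by $O(\tau)$. As $\tau\to0$, every entry of $e(T+\tau)$ therefore tends to $\pi^\top e(T)<1/2$, and likewise for $x$. For small $\tau$ we get $e(T+\tau)\le e(0)$ and $x(T+\tau)\le x(0)$. Repeat this flow with period $T+\tau$. By comparison the solution stays bounded, so $\Lambda(\alpha)\le0$.
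\end{proof}

\begin{remark}
Suppose that $\sigma\ne\delta$ and the $\R_i$ are not all equal. Then the infimum of $\R(F)$ over subdivisions and flows is discontinuous in $\kappa$. It equals $\R_{1/2}$ for every $\kappa<1$, and it equals $\R^\infty>\R_{1/2}$ at $\kappa=1$. The flows in Theorem~\ref{thm:sched} are much faster than the disease, so they mark a limit of the model and are not a practical policy.
\end{remark}

\section{Example}\label{sec:example}

We show that the conclusion of Theorem~\ref{thm:sym} can fail on a directed network, even for constant $\theta$. Take $100$ equal sub-populations on a directed ring, with common departure rate $\gamma$, $\kappa=1$, and $\sigma=\delta$. Let $\R_i=4$ on $25$ consecutive nodes and $\R_i=1/4$ on the other $75$. A complete ban gives $\R(F)=4$. By \eqref{eq:fast}, $\R(F)\to\bar\R=19/16$ as $\gamma\to\infty$.

Now let $\gamma=4\delta$ and $\alpha=1$, and apply the proof of Theorem~\ref{thm:budget}(ii) to the two blocks. The eigenvalues are $\lambda_1=\delta$ and $\lambda_2=-\delta/2$, so $\mu_1'=4/3$ and $\mu_2'=8/9$. The Perron vectors are $v_1=(2,1)^\top$ and $v_2=(1/2,1)^\top$, so we may take $C_1=4$ and $C_2=1$. The left side of \eqref{eq:close} is
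\[
4\Big(\frac43\Big)^{25}\Big(\frac89\Big)^{75}=4\Big(\frac{2048}{2187}\Big)^{25}<\frac45 .
\]
By continuity, \eqref{eq:close} also holds for some $\alpha>1$, and hence $\R(F)<1$.

Thus, if the nominal departure rate is large enough, the fully susceptible state is unstable both with free travel and under a complete ban. The uniform restriction that brings the rate to $4\delta$ prevents an outbreak from any sufficiently small seed, by Proposition~\ref{prop:nonlinear}(ii). By Theorem~\ref{thm:sym}, no uniform restriction of any symmetric network on the same nodes brings $\R(F)$ below $19/16$.

\section{Conclusion}\label{sec:conclusion}

For common $\sigma$, $\delta$, and $\kappa$, we have found three limits on flow control in a networked SEIR model, each sharp when sub-populations may be subdivided. Uniform restriction of a symmetric network cannot go below $\bar\R$. Constant flows under a budget can approach $\R^*(\bar\gamma)$, and scheduling adds nothing when infection does not affect travel. When infected individuals travel less and there is no budget, periodic flows can approach $\R_{1/2}$.

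We have not determined the optimum for a fixed number of districts, nor the optimum over time-varying flows with $\kappa<1$ under a finite budget. Values of $\sigma$, $\delta$, or $\kappa$ that differ between sub-populations also remain to be treated.

\end{document}
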